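# The Weight–Margin Trade-off in Optimal Linear Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear boosting of $d$ classifiers is a hyperplane that separates two weighted point sets in $\mathbb{R}^d$ after some points have been discarded. Boyarshinov and Magdon-Ismail minimized the discarded weight $W$ for a pair of classifiers, and asked whether their approach extends to a combination of $W$ and the margin. We bound the worst-case number of different optima of $W-\lambda\,\psi(\text{margin})$ as $\lambda>0$ varies. Here $d\ge2$ is fixed, there are $n$ points with $m$ in the smaller class, the weights are arbitrary positive numbers, and $\psi$ is a $C^2$ function with $\psi'>0$.

The answer depends on whether $\psi$ is convex. If it is not, the number is $\Theta(mn^d)$. If it is, as for a linear combination, the number is $\Theta(n^d+m^2n^{d-1})$, except when $m$ is within a polylogarithmic factor of $\sqrt n$, where our bounds differ by a factor $O(\log n)$. In particular, a pair of classifiers can have $\Theta(n^3)$ optimal linear trade-offs, although lines induce only $O(n^2)$ classifications. We also show that a monotone error function given as a black box needs $\Theta(mn^d)$ evaluations, while one given linear trade-off in the plane can be optimized in $O(n^2\log^2 n)$ time on a real RAM.

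## 1 Introduction

A linear boosting combines classification functions $g_1,\dots,g_d$ into the classifier $sign(v_0+\sum_i v_ig_i)$. Once each training example is replaced by the vector of its $d$ scores, choosing a boosting means choosing a hyperplane in $\mathbb{R}^d$. A good hyperplane gives up on few examples and separates the others by a wide margin. This paper counts the optimal ways of balancing these two aims.

Let $\mathcal A,\mathcal B\subset\mathbb{R}^d$ be the disjoint finite sets of positive and negative points. Each point $\mathbf x$ has a weight $W(\mathbf x)>0$, and the weight of a set is the sum over its points. Throughout, $d\ge2$ is fixed, and implied constants depend only on $d$.

**Definition 1.1** *A* separator set *is a set $\mathcal Q\subseteq\mathcal A\cup\mathcal B$ such that $\mathcal A\setminus\mathcal Q$ and $\mathcal B\setminus\mathcal Q$ are non-empty and have disjoint convex hulls. Its* margin *$mar(\mathcal Q)$ is half the distance between these hulls. Points outside $\mathcal Q$ are* kept.

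These notions are from Boyarshinov and Magdon-Ismail [2]. We require a kept point in each class so that the margin is finite.

**Trading Weight for Margin.** For $d=2$, the algorithm of [2] finds a separator set of minimum weight in $O(mn\log n)$ time, where $m$ is the size of the smaller class and $n$ is the number of points. The margin serves only to break ties. The algorithm rests on two structural facts [2, Lemmas 2.2 and 2.5]: an optimal separator set is the error set of a line, and it belongs to a list of $O(mn)$ candidates.

The authors ask about optimizing a linear combination of weight and margin, or a general error function $\mathcal E(W,mar)$, and they identify analogues of these two lemmas as the key step. The next definition measures how short a list of candidates can be if it is to serve every value of the trade-off coefficient.

**Definition 1.2 (Path Length)** *A* reward *is a $C^2$ function $\psi:(0,\infty)\to\mathbb{R}$ with $\psi'>0$. For $\lambda>0$, the* cost *of a separator set is*
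$$J_\lambda(\mathcal Q)=W(\mathcal Q)-\lambda\,\psi(mar(\mathcal Q)).$$
*The* path length *of an instance is the number of linear pieces of the concave function $\lambda\mapsto\min_{\mathcal Q}J_\lambda(\mathcal Q)$ on $(0,\infty)$. For $1\le m\le n/2$, let $L_\psi(m,n)$ be the largest path length of an instance with at most $m$ positive points and at most $n$ points in all.*

**Our Contribution.** The main result is a dichotomy.

**Theorem 1.3** *Let $\psi$ be a reward.*

*(i) If $\psi$ is not convex, then $L_\psi(m,n)=\Theta(mn^d)$.*

*(ii) If $\psi$ is convex, for example if $\psi(\gamma)=\gamma$, then $L_\psi(m,n)=\Omega(n^d+m^2n^{d-1})$ and*
$$L_\psi(m,n)=O\Big(\min\big\{\,n^d+m^2n^{d-1}\log n,\ \ n^d\log^dn+m^2n^{d-1}\big\}\Big).$$
*In particular, $L_\psi(m,n)=\Theta(n^d+m^2n^{d-1})$ whenever $m\le\sqrt{n/\log n}$ or $m\ge\sqrt{n\log^dn}$.*

For a pair of classifiers, the list of $O(mn)$ candidates therefore has no counterpart of comparable size that covers all linear combinations. Such a list can need $\Omega(n^2)$ entries with a single positive point, and $\Omega(n^3)$ with balanced classes.

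Part (ii) is the substantial one. Counting support vectors gives the bound $O(mn^d)$ for every reward, and part (i) shows that this is the true worst-case number of Pareto-optimal pairs $(W,mar)$. Linear combinations select far fewer pairs when the classes are unbalanced. Until the smaller class has about $\sqrt n$ points, it does not affect the order of growth at all.

The second theorem concerns a single error function.

**Theorem 1.4** *(i) Let $\mathcal E(W,mar)$ be continuous, increasing in $W$, decreasing in $mar$, and accessible only through evaluations. Then $O(mn^d)$ evaluations suffice to find a separator set minimizing $\mathcal E$. There is an instance on which every randomized algorithm that succeeds with probability $2/3$ for all such $\mathcal E$ needs $\Omega(mn^d)$ evaluations.*

*(ii) For $d=2$ and a given $\lambda>0$, a minimizer of $W-\lambda\cdot mar$ can be found in $O(n^2\log^2n)$ time on a real RAM with square roots.*

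The upper bounds need no general position assumption. The lower bounds use no complexity hypothesis and hold on linearly separable data. They do use non-uniform weights, and they must: with unit weights the path length is at most $n$.

**Interpreting the Reward $\psi$.** The support vector machine with hard margin loss [3], in weighted form, minimizes
$$\sum_i W(\mathbf x_i)\,\mathbb 1\big[y_i(\mathbf v^T\mathbf x_i+v_0)<1\big]+\tfrac\lambda2\|\mathbf v\|^2 ,$$
where $y_i=\pm1$ are the labels. This is the cost for the non-convex reward $\psi(\gamma)=-1/(2\gamma^2)$, with the added option of discarding a whole class by taking $\mathbf v=\mathbf 0$. That option adds at most one piece, and in our instances it can be made arbitrarily expensive. The regularization path of this machine thus has worst-case length $\Theta(mn^d)$.

**Paper Outline.** After reviewing earlier work, we construct long paths in Section 2 and prove the upper bounds in Section 3. Section 4 proves Theorem 1.4, and Section 5 lists what remains open.

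**Related Work.**

Separation with a bounded number of outliers has been studied through optimization with violated constraints by Matoušek [10] and Chan [4]. Aronov et al. [1] treat several error measures one at a time. Glazenburg, van Kreveld and Staals [7] combine two of them, minimizing the distance to the farthest outlier under a budget on the number of outliers. Munteanu, Omlor and Phillips [11] prove that minimizing the misclassification error takes $\Omega(n^d)$ sidedness queries, and essentially that much time under the affine degeneracy conjecture. These works do not count weighted trade-offs.

For the hinge loss, Hastie et al. [8] compute the whole regularization path, and Gärtner, Jaggi and Maria [6] show that it can be exponentially long when the dimension grows with $n$. That is a different, convex objective. For the path of Definition 1.2 we know of no earlier nontrivial lower bound, and of no upper bound below the count of support vectors.

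We borrow several devices. Placing points on parallel lines so that a hyperplane adds their heights goes back to Gajentaan and Overmars [5], and is also used in [11]. Stretching an instance until Euclidean distance behaves linearly is used in [6]. Squaring a positional number to put many solutions on a parabola is known from shadows of 0/1 polytopes; see [9]. Our exchange lemma is a supermodularity argument in the style of Topkis [13]. For Theorem 1.4(ii) we use the following consequence of the theory of Davenport–Schinzel sequences.

**Fact 1.5 ([12])** *Given $N$ continuous functions, each defined on an interval, such that any two agree at no more than two points, their lower envelope has $O(N\log N)$ pieces.*

## 2 Instances with Long Paths

This section proves the lower bounds of Theorem 1.3. We may assume that $n$ is large in terms of $d$. If each of $P$ different separator sets is the unique minimizer of $J_\lambda$ for some $\lambda$, then the path length is at least $P$. We first construct such sets in a model where the margin is the value of a linear program.

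Let $\Delta=\{\boldsymbol\xi\in\mathbb{R}^d:\boldsymbol\xi\ge\mathbf 0,\ \sum_i\xi_i=d\}$. This simplex has vertices $d\mathbf e_1,\dots,d\mathbf e_d$ and center $\mathbf 1=(1,\dots,1)$.

**Definition 2.1** *A* layout *gives each data point a* position *$\boldsymbol\xi\in\Delta$ and a* depth *$y\ge0$. One positive point, and one negative point at each vertex of $\Delta$, are called* anchors. *The other points have specified weights. A pair $(G,\mathbf h)\in\mathbb{R}\times\mathbb{R}^d$ is* feasible *for an anchor-free set $\mathcal Q$ if*
$$y\ge\mathbf h^T\boldsymbol\xi\ \text{ for kept negative points},\qquad y\ge G-\mathbf h^T\boldsymbol\xi\ \text{ for kept positive points}.\tag{1}$$
*The* gap *$\Gamma(\mathcal Q)$ is the largest $G$ in a feasible pair.*

The maximum exists and is non-negative, since $(0,\mathbf 0)$ is feasible and the anchors bound $G$ from above.

**Lemma 2.2** *Fix a layout, a reward $\psi$, and $\gamma,\eta>0$. Suppose that each of $P$ different sets is, for some $\lambda>0$, the unique anchor-free minimizer of $W(\mathcal Q)-\lambda\psi(\gamma+\eta\Gamma(\mathcal Q)/2)$. Then there is a separable instance with the same class sizes and path length at least $P$.*

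**Proof:** Let $\bar{\boldsymbol\xi}$ consist of the first $d-1$ coordinates of $\boldsymbol\xi$. For a large $K$, place each positive point at $(K\bar{\boldsymbol\xi},\gamma+\eta y)$ and each negative point at $(K\bar{\boldsymbol\xi},-\gamma-\eta y)$. Call the last coordinate the height.

The functions $\mathbf h^T\boldsymbol\xi$ are exactly the affine functions of $\bar{\boldsymbol\xi}$. Condition (1) says that the kept negative points have height at most $-\gamma-\eta\mathbf h^T\boldsymbol\xi$, and the kept positive points have height at least $\gamma+\eta G-\eta\mathbf h^T\boldsymbol\xi$. The slab between these two hyperplanes has Euclidean width
$$(2\gamma+\eta G)\Big(1+\frac{\eta^2}{K^2}\sum_{i<d}(h_i-h_d)^2\Big)^{-1/2}.\tag{2}$$
If $\mathcal Q$ is anchor-free, every slab separating the kept points has this form, because the positive anchor lies vertically above the convex hull of the negative anchors. Hence $mar(\mathcal Q)\le\gamma+\eta\Gamma(\mathcal Q)/2$. Applying (2) to an optimal pair shows that $mar(\mathcal Q)$ tends to this bound as $K\to\infty$.

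The hypothesis consists of finitely many strict inequalities, so it holds for the true margins when $K$ is large. Fix such a $K$, and give the anchors so much weight that no set containing an anchor is a minimizer at any of the $P$ values of $\lambda$. ■

### 2.1 Rewards That Are Not Convex

Choose positive integers $N_0,\dots,N_d$. Put $R_0=1$, $R_{i+1}=R_iN_i$, and $P=N_0\cdots N_d$. A *digit vector* is an integer vector $\mathbf z=(z_0,\dots,z_d)$ with $0\le z_i<N_i$. The map
$$t(\mathbf z)=\sum_{i=0}^dR_iz_i$$
is a bijection from digit vectors to $\{0,\dots,P-1\}$. Write $\mathbf h_{\mathbf z}=(R_1z_1,\dots,R_dz_d)$.

The *basic layout* has $d+1$ columns. Column $i$ has points numbered $k=0,\dots,N_i-1$.

- Column $0$ is positive. Its point $k$ has position $\mathbf 1$ and depth $k$.
- Column $i\ge1$ is negative. Its point $k$ has position $d\mathbf e_i$ and depth $dR_ik$.

The last point of column $i$ is an anchor, and its other points have weight $R_i$. For an anchor-free set $\mathcal Q$, let $\mathbf z(\mathcal Q)$ list the number of the first kept point in each column.

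**Lemma 2.3** *If $\psi$ is not convex, then $L_\psi(m,n)=\Omega(mn^d)$.*

**Proof:** Take $N_0=m$ and $N_1=\dots=N_d=\lfloor n/(2d)\rfloor$. Let $\mathbf z=\mathbf z(\mathcal Q)$. A feasible pair satisfies $\mathbf h\le\mathbf h_{\mathbf z}$ and $G\le z_0+\mathbf h^T\mathbf 1\le t(\mathbf z)$. The pair $(t(\mathbf z),\mathbf h_{\mathbf z})$ is feasible, so $\Gamma(\mathcal Q)=t(\mathbf z)$. Also $W(\mathcal Q)\ge t(\mathbf z)$, with equality exactly when $\mathcal Q$ consists of the first $z_i$ points of each column $i$.

Choose $\gamma,\eta>0$ with $\psi''<0$ on $[\gamma,\gamma+\eta P]$. For $\lambda>0$, the function $t\mapsto t-\lambda\psi(\gamma+\eta t/2)$ is strictly convex on $[0,P]$. A suitable $\lambda>0$ makes its derivative vanish at any prescribed $t\in\{0,\dots,P-1\}$. This gives $P$ unique minimizers, and Lemma 2.2 applies. ■

### 2.2 Arbitrary Rewards

The $P$ pairs $(W,\Gamma)$ just constructed are collinear, so they do not give a long path for the linear reward. We will bend them to obtain $W-\Gamma=\varepsilon\,t(\mathbf z)^2$.

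The terms $z_i^2$ of this square can be absorbed into the column weights. The products $z_iz_j$ have to come from the geometry, using only $O(n)$ extra points. For two negative columns we add light points of which exactly $z_i+z_j$ fall inside the slab. For the products $z_0z_i$ we tilt the positive column. The tilt gives the correct coefficient for every $i<d$, but the wrong sign for $i=d$. One further group of light points, this time positive, repairs that coefficient.

Put $\varepsilon=1/(16d^3P^5)$ and change the basic layout as follows.

**(a) Tilt.** Move point $k$ of column $0$ to position $\boldsymbol\xi^{(k)}=\mathbf 1-2\varepsilon k(\mathbf 1-d\mathbf e_d)$. Every coordinate of $\boldsymbol\xi^{(k)}$ is at least $1/2$.

**(b) Negative counters.** For $1\le i<j\le d$, let $\kappa=dR_iR_j/(R_i+R_j)\ge1$. Add negative points $k=0,\dots,N_i+N_j-3$ at position $\kappa(\mathbf e_i/R_i+\mathbf e_j/R_j)$. Point $k$ has depth $\kappa(k+\frac12)$ and weight $\varepsilon R_iR_j(2k+1)$.

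**(c) Positive counter.** If $N_0>1$, add positive points $k=0,\dots,N_0+N_d-3$ at position $\mathbf 1+(\mathbf e_1-\mathbf e_d)/R_d$. Point $k$ has depth $k+\frac1{2P}$ and weight $\varepsilon dR_d(2k+1)$.

**(d) Column weights.** Define
$$D(\mathbf z)=2\sum_{i=1}^dR_iz_i-2dR_dz_d,\qquad C(\mathbf z)=\sum_{1\le i<j\le d}R_iR_j(z_i+z_j)^2+dR_d(z_0+z_d)^2,$$
omitting the last term of $C$ if $N_0=1$, in which case $z_0=0$. The mixed terms of $C+z_0D$ agree with those of $t^2$. Thus, on digit vectors,
$$t(\mathbf z)^2=C(\mathbf z)+z_0D(\mathbf z)+\sum_{i=0}^d\sigma_iz_i^2\tag{3}$$
for integers $\sigma_i$ with $|\sigma_i|\le2dP^2$. Give each non-anchor point $k$ of column $i$ the weight $R_i+\varepsilon\sigma_i(2k+1)$, which exceeds $1/2$.

All the new positions lie in $\Delta$. We will use the bounds $|D|\le2dP$ and $0\le C\le d^2P^4$. Let
$$G_{\mathbf z}=z_0+\mathbf h_{\mathbf z}^T\boldsymbol\xi^{(z_0)}=t(\mathbf z)-\varepsilon z_0D(\mathbf z),$$
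and let $\mathcal Q_{\mathbf z}$ be the set of points whose inequality in (1) is violated by $(G_{\mathbf z},\mathbf h_{\mathbf z})$.

**Lemma 2.4** *The set $\mathcal Q_{\mathbf z}$ meets column $i$ in exactly its first $z_i$ points. Its counter points have total weight $\varepsilon C(\mathbf z)$, and each violates (1) by at least $1/(4P)$. Moreover,*
$$W(\mathcal Q_{\mathbf z})=G_{\mathbf z}+\varepsilon\,t(\mathbf z)^2.$$

**Proof:** The statement about the negative columns is immediate. For point $k$ of column $0$,
$$k+\mathbf h_{\mathbf z}^T\boldsymbol\xi^{(k)}-G_{\mathbf z}=(k-z_0)(1-\varepsilon D),$$
which is negative exactly when $k<z_0$.

At the negative counter for $i,j$ we have $\mathbf h_{\mathbf z}^T\boldsymbol\xi=\kappa(z_i+z_j)$. Exactly its first $z_i+z_j$ points violate (1), each by at least $1/2$. Their weights sum to $\varepsilon R_iR_j(z_i+z_j)^2$.

At the positive counter,
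$$G_{\mathbf z}-\mathbf h_{\mathbf z}^T\boldsymbol\xi=z_0+z_d-\frac{R_1z_1}{R_d}-\varepsilon z_0D.$$
Since $d\ge2$, we have $R_1z_1\le R_d-1$, and so $0\le R_1z_1/R_d\le1-1/P$. Also $|\varepsilon z_0D|\le1/(4P)$. The displayed value therefore lies between $z_0+z_d-1+\frac3{4P}$ and $z_0+z_d+\frac1{4P}$. Exactly the first $z_0+z_d$ points violate (1), each by at least $1/(4P)$. Their weights sum to $\varepsilon dR_d(z_0+z_d)^2$.

Adding up, $W(\mathcal Q_{\mathbf z})=t+\varepsilon\sum_i\sigma_iz_i^2+\varepsilon C$. By (3), this equals $G_{\mathbf z}+\varepsilon t^2$. ■

The next lemma shows that keeping a violating counter point reduces the gap by much more than the point weighs.

**Lemma 2.5** *Let $\mathcal Q$ be anchor-free and let $\mathbf z=\mathbf z(\mathcal Q)$. If $\mathcal Q\supseteq\mathcal Q_{\mathbf z}$, then $\Gamma(\mathcal Q)=G_{\mathbf z}$. Otherwise $\Gamma(\mathcal Q)\le G_{\mathbf z}-1/(8dP)$.*

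**Proof:** Let $(G,\mathbf h)$ be feasible, and put $\mathbf s=\mathbf h_{\mathbf z}-\mathbf h$ and $\rho=G_{\mathbf z}-G$. The first kept points of the negative columns give $\mathbf s\ge\mathbf 0$. The first kept point of column $0$ gives
$$\rho\ge\mathbf s^T\boldsymbol\xi^{(z_0)}\ge\tfrac12\sum_is_i\ge0.$$
If $\mathcal Q\supseteq\mathcal Q_{\mathbf z}$, then $(G_{\mathbf z},\mathbf h_{\mathbf z})$ is feasible, and the first claim follows.

For every $\boldsymbol\xi\in\Delta$ we have $0\le\mathbf s^T\boldsymbol\xi\le2d\rho$. So $(G_{\mathbf z},\mathbf h_{\mathbf z})$ violates (1) by at most $2d\rho$ at a kept negative point, and by at most $\rho$ at a kept positive point. If some point of $\mathcal Q_{\mathbf z}$ is kept, it is a counter point, by the definition of $\mathbf z(\mathcal Q)$. Lemma 2.4 then gives $2d\rho\ge1/(4P)$. ■

**Theorem 2.6** *For every reward $\psi$, $L_\psi(m,n)=\Omega(n^d+m^2n^{d-1})$.*

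**Proof:** Fix a digit vector $\mathbf z^*$. Put $\tau=t(\mathbf z^*)$, $\mu=1+2\varepsilon\tau$, and $F(\mathcal Q)=W(\mathcal Q)-\mu\Gamma(\mathcal Q)$. We claim that
$$F(\mathcal Q)\ge F(\mathcal Q_{\mathbf z^*})+\varepsilon/2\quad\text{for every anchor-free }\mathcal Q\ne\mathcal Q_{\mathbf z^*}.\tag{4}$$
By Lemmas 2.4 and 2.5,
$$F(\mathcal Q_{\mathbf z})=\varepsilon\big((t(\mathbf z)-\tau)^2-\tau^2\big)+2\varepsilon^2\tau z_0D(\mathbf z).$$
The last term has absolute value at most $4dP^3\varepsilon^2\le\varepsilon/4$. This proves (4) for the sets $\mathcal Q_{\mathbf z}$.

Let $\mathcal Q$ be any other anchor-free set, and let $\mathbf z=\mathbf z(\mathcal Q)$. If $\mathcal Q\supsetneq\mathcal Q_{\mathbf z}$, then $F(\mathcal Q)\ge F(\mathcal Q_{\mathbf z})+\varepsilon$, since every weight is at least $\varepsilon$. Otherwise $\mathcal Q$ still contains the column points of $\mathcal Q_{\mathbf z}$, and
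$$F(\mathcal Q)\ge F(\mathcal Q_{\mathbf z})-\varepsilon C(\mathbf z)+\frac1{8dP}\ge F(\mathcal Q_{\mathbf z})+\frac1{16dP}.$$
This proves (4).

Now take $\gamma=1$ and $\lambda=2\mu/(\eta\psi'(1))$. As $\eta\to0$,
$$W(\mathcal Q)-\lambda\psi(1+\eta\Gamma(\mathcal Q)/2)+\lambda\psi(1)\longrightarrow F(\mathcal Q).$$
There are finitely many choices of $\mathcal Q$ and $\mathbf z^*$. So for small $\eta$, Lemma 2.2 gives path length at least $P$.

It remains to choose the sizes. Let $N=\lfloor n/(2d^2)\rfloor$. If every $N_i\le N$, there are at most $dN+2\binom d2N\le n/2$ negative points.

- With $N_0=1$ and $N_1=\dots=N_d=N$, there is one positive point, and $P=\Omega(n^d)$.
- For $m\ge3$, take $N_0=N_d=\min\{\lfloor m/3\rfloor,N\}$ and $N_1=\dots=N_{d-1}=N$. There are at most $3N_0\le m$ positive points, and $P=\Omega(m^2n^{d-1})$.

The better of the two choices proves the theorem. ■

For the linear reward, these instances do not need high precision. We may take $\eta=1$, and by (2) and (4) it suffices for $K$ and the anchor weights to be polynomial in $P$. All coordinates and weights are then rationals with $O(\log n)$ bits. The minimizers are unique and the data are separable, so the path also stays long under a small perturbation into general position.

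## 3 Upper Bounds on the Path Length

Call a separator set *efficient* if no other has at most its weight and at least its margin, with one of the inequalities strict. For each piece of the path, fix a value of $\lambda$ in its interior and a minimizer of $J_\lambda$. We call this minimizer the *representative* of the piece.

Representatives are efficient and have distinct margins. At its own value of $\lambda$, a representative costs strictly less than any set with a different margin, since a tie would make $\lambda$ a breakpoint.

We begin with the usual description of a solution by its support vectors.

**Lemma 3.1** *For each efficient set $\mathcal Q$ there are a unit vector $\mathbf u$ and numbers $c_{\mathcal A},c_{\mathcal B}$ with $c_{\mathcal A}-c_{\mathcal B}=2\,mar(\mathcal Q)$ such that*
$$\mathcal Q=\{\mathbf a\in\mathcal A:\mathbf u^T\mathbf a<c_{\mathcal A}\}\cup\{\mathbf b\in\mathcal B:\mathbf u^T\mathbf b>c_{\mathcal B}\}.$$
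*There are also non-empty sets $S\subseteq\mathcal A$ and $T\subseteq\mathcal B$, on the hyperplanes $\mathbf u^T\mathbf x=c_{\mathcal A}$ and $\mathbf u^T\mathbf x=c_{\mathcal B}$ respectively, such that $|S|+|T|\le d+1$, $T$ is affinely independent, and*
$$\sum_{\mathbf a\in S}\alpha_{\mathbf a}\mathbf a-\sum_{\mathbf b\in T}\beta_{\mathbf b}\mathbf b=2\,mar(\mathcal Q)\,\mathbf u\tag{5}$$
*for positive coefficients with $\sum\alpha_{\mathbf a}=\sum\beta_{\mathbf b}=1$. The pair $(S,T)$ determines $\mathcal Q$.*

**Proof:** Take a shortest segment joining the hulls of the kept points, and let $\mathbf u$ be its direction towards the positive hull. The hyperplanes through its ends that are normal to $\mathbf u$ bound a separating slab. A point on its correct side of this slab, boundary included, can be kept without changing the margin. Efficiency therefore gives the formula for $\mathcal Q$.

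Put non-negative coefficients on the positive points of the first hyperplane and on the negative points of the second. Require that each group sum to $1$, and that the difference of the two combinations be parallel to $\mathbf u$. These are $d+1$ linear equations, and the ends of the segment give a solution. Let $S,T$ be the support of a basic feasible solution. Its columns are linearly independent, so $|S|+|T|\le d+1$ and $T$ is affinely independent.

The vector (5) is the unique shortest vector of $\operatorname{conv}S-\operatorname{conv}T$. Thus $(S,T)$ determines $\mathbf u$, the two hyperplanes, and $\mathcal Q$. ■

**Corollary 3.2** *There are $O(mn^d)$ efficient sets. Hence $L_\psi(m,n)=O(mn^d)$ for every reward.*

Together with Lemma 2.3, this proves Theorem 1.3(i). For part (ii), it is enough to study the linear reward.

**Lemma 3.3** *On any instance, the path length for a convex reward is at most the path length for $\psi(\gamma)=\gamma$.*

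**Proof:** Let $\mathcal Q$ be a representative for a convex reward $\psi$, with parameter $\lambda$ and margin $\gamma$. For any separator set $\tilde{\mathcal Q}$ with margin $\tilde\gamma$,
$$W(\tilde{\mathcal Q})-W(\mathcal Q)\ge\lambda(\psi(\tilde\gamma)-\psi(\gamma))\ge\lambda\psi'(\gamma)(\tilde\gamma-\gamma).$$
The first inequality is strict if $\tilde\gamma\ne\gamma$. So every minimizer for the linear reward at parameter $\lambda\psi'(\gamma)$ has margin $\gamma$, and the linear path has a piece of slope $-\gamma$. Different representatives give different slopes. ■

### 3.1 The Linear Reward

From now on $J_\lambda=W-\lambda\cdot mar$. Fix the data of Lemma 3.1 for each representative. Call the representative *simple* if $|S|=1$ and $|T|=d$, and call $(T,\mathbf u)$ its *wall*. Every other representative has $|S|\ge2$ or $|S|+|T|\le d$, so there are $O(m^2n^{d-1})$ of those.

There are $O(n^d)$ walls, but up to $m$ simple representatives may share one. We will show that such sharing restricts what can happen when the wall is rotated about $d-1$ of its points.

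A *hinge* is an affinely independent set $H$ of $d-1$ negative points, together with an orientation of the two-dimensional subspace $\Pi$ orthogonal to the affine hull of $H$. Parametrize the unit circle of $\Pi$ in the positive sense as $\mathbf u(\theta)$, for $0\le\theta<2\pi$. Choose $\mathbf b_0\in H$ and define
$$f_{\mathbf x}(\theta)=\mathbf u(\theta)^T(\mathbf x-\mathbf b_0).$$
A dot will denote differentiation in $\theta$. For $\mathbf a\in\mathcal A$, let
$$\mathcal Q(\mathbf a,\theta)=\{\mathbf x\in\mathcal A:f_{\mathbf x}(\theta)<f_{\mathbf a}(\theta)\}\cup\{\mathbf x\in\mathcal B:f_{\mathbf x}(\theta)>0\}.$$
This set keeps $\mathbf a$ and $H$. If $f_{\mathbf a}(\theta)>0$, it is a separator set, and
$$2\,mar(\mathcal Q(\mathbf a,\theta))\ge f_{\mathbf a}(\theta).\tag{6}$$

Fix a hinge and $\mathbf a\in\mathcal A$. Consider $f_{\mathbf a}$, the differences $f_{\mathbf x}-f_{\mathbf a}$ for $\mathbf x\in\mathcal A$, and the derivatives of all these functions. Each is identically zero or has two zeros. Hence $[0,2\pi)$ splits into $O(m)$ points and open intervals, on each of which all of them have constant sign. These are the *cells* of $\mathbf a$. On a cell of $\mathbf a$, the set $\mathcal Q(\mathbf a,\theta)\cap\mathcal A$ does not change.

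**Definition 3.4** *A* track *consists of a hinge, a point $\mathbf a\in\mathcal A$, and a cell of $\mathbf a$ for that hinge.*

There are $O(m^2n^{d-1})$ tracks.

We place each simple representative $\mathcal Q$ on $d$ tracks. Let $S=\{\mathbf a\}$, let the wall be $(T,\mathbf u)$, and let $\mathbf b\in T$. Take $H=T\setminus\{\mathbf b\}$. Then $\mathbf u\in\Pi$, and the projection $\bar{\mathbf b}$ of $\mathbf b-\mathbf b_0$ to $\Pi$ is non-zero and orthogonal to $\mathbf u$. Orient $\Pi$ so that $\dot{\mathbf u}(\theta)=\bar{\mathbf b}/\|\bar{\mathbf b}\|$ at the angle $\theta$ with $\mathbf u(\theta)=\mathbf u$. By Lemma 3.1,
$$\mathcal Q=\mathcal Q(\mathbf a,\theta),\qquad f_{\mathbf a}(\theta)=2\,mar(\mathcal Q),\qquad\dot f_{\mathbf a}(\theta)=\beta_{\mathbf b}\|\bar{\mathbf b}\|>0.\tag{7}$$
The *$\mathbf b$-track* of $\mathcal Q$ consists of this hinge, the point $\mathbf a$, and the cell containing $\theta$. We say that $\mathcal Q$ lies on it at angle $\theta$.

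The hinge and the angle depend only on the wall and on $\mathbf b$. By (7), different representatives on one track have different angles.

For a fixed hinge, let $U$ be the set of all angles at which representatives lie on its tracks. Given the hinge, $\mathbf b$ determines the angle, so $|U|\le n$. To a representative at angle $\theta$ on a track with cell $I$ we attach four numbers:
$$l=|\{\phi\in U\cap I:\phi\le\theta\}|,\qquad r=|\{\phi\in U\cap I:\phi\ge\theta\}|,$$
$$\delta^+=|U\cap[\theta,\theta^+)|,\qquad\delta^-=|U\cap(\theta^-,\theta]|.$$
Here $\theta^+$ and $\theta^-$ are the angles of the next and the previous representative on the same track. If one of these does not exist, the corresponding number is $\infty$. Passing to the next representative increases $l$ by $\delta^+$, and passing to the previous one increases $r$ by $\delta^-$.

**Lemma 3.5 (Exchange)** *Let $\mathcal Q,\mathcal Q'$ be simple representatives with the same wall $(T,\mathbf u)$, and let $mar(\mathcal Q)<mar(\mathcal Q')$. There is a point $\mathbf b\in T$ such that, on their respective $\mathbf b$-tracks,*
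$$\delta^+(\mathcal Q)\ge r(\mathcal Q')\qquad\text{and}\qquad\delta^-(\mathcal Q')\ge l(\mathcal Q).$$

**Proof:** Let $\mathbf a,\mathbf a'$ be the two positive support points, and let $\beta,\beta'$ be the coefficients on $T$ in (5). Both sum to $1$, so some $\mathbf b\in T$ has $\beta'_{\mathbf b}\ge\beta_{\mathbf b}$. The two $\mathbf b$-tracks have the same hinge, and both representatives lie at the same angle $\theta$. Let $I$ and $I'$ be the cells of $\mathbf a$ and $\mathbf a'$ containing $\theta$. By (7), the following hold at $\theta$, and hence throughout $I$:
$$f_{\mathbf a}>0,\qquad\dot f_{\mathbf a}>0,\qquad f_{\mathbf a'}-f_{\mathbf a}>0,\qquad\dot f_{\mathbf a'}-\dot f_{\mathbf a}\ge0.\tag{8}$$

*Claim. There are no $\theta_1<\theta_2$ in $I\cap I'$ such that a representative lies on the track of $\mathcal Q'$ at $\theta_1$ and a representative lies on the track of $\mathcal Q$ at $\theta_2$.*

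Suppose there are. These representatives are $\mathcal Q(\mathbf a',\theta_1)$ and $\mathcal Q(\mathbf a,\theta_2)$. Let their parameters be $2\nu_1$ and $2\nu_2$, respectively. Put
$$p_j=f_{\mathbf a'}(\theta_j)-f_{\mathbf a}(\theta_j),\qquad q=f_{\mathbf a}(\theta_2)-f_{\mathbf a}(\theta_1),\qquad q'=f_{\mathbf a'}(\theta_2)-f_{\mathbf a'}(\theta_1).$$
By (8), $0<p_1\le p_2$ and $0<q\le q'$.

Consider the four sets $\mathcal Q(\mathbf x,\theta_j)$ with $\mathbf x\in\{\mathbf a,\mathbf a'\}$ and $j\in\{1,2\}$. All are separator sets, by (8). Their positive parts depend only on $\mathbf x$, because both angles lie in $I\cap I'$. Their negative parts depend only on $j$. So replacing $\mathbf a$ by $\mathbf a'$ changes the weight by a fixed amount $w_{\mathcal A}$, and replacing $\theta_1$ by $\theta_2$ changes it by a fixed amount $w_{\mathcal B}$.

Inequality (6) holds for all four sets, with equality for the two representatives. Comparing each representative with $\mathcal Q(\mathbf a,\theta_1)$ gives
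$$w_{\mathcal A}\le\nu_1p_1,\qquad w_{\mathcal B}\le\nu_2q.$$
The set $\mathcal Q(\mathbf a',\theta_2)$ has a larger margin than either representative, so the comparisons with it are strict:
$$w_{\mathcal B}>\nu_1q',\qquad w_{\mathcal A}>\nu_2p_2.$$
Now $\nu_2p_2<\nu_1p_1$ forces $\nu_2<\nu_1$, while $\nu_1q'<\nu_2q$ forces $\nu_1<\nu_2$. This contradiction proves the claim.

Suppose $\mathcal Q$ has a successor on its track, at angle $\theta^+$. The claim for $(\theta,\theta^+)$ shows that $\theta^+\notin I'$. Every angle of $U\cap I'$ that is at least $\theta$ therefore lies in $[\theta,\theta^+)$, and $\delta^+(\mathcal Q)\ge r(\mathcal Q')$.

Suppose $\mathcal Q'$ has a predecessor on its track, at angle $\theta^-$. The claim for $(\theta^-,\theta)$ shows that $\theta^-\notin I$. Every angle of $U\cap I$ that is at most $\theta$ therefore lies in $(\theta^-,\theta]$, and $\delta^-(\mathcal Q')\ge l(\mathcal Q)$.

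If the successor or the predecessor is missing, the corresponding inequality is trivial. ■

**Proof:** (Theorem 1.3(ii).) The lower bound is Theorem 2.6. By Lemma 3.3, it remains to count simple representatives for the linear reward. We count them in two ways.

*First count.* Mark a simple representative if $\delta^+\ge l$ or $\delta^-\ge r$ on one of its tracks. When $\delta^+\ge l$, either the representative is the last on the track or $l$ at least doubles at the next one. Since $1\le l\le n$, this happens $O(\log n)$ times per track. The other condition is symmetric. So $O(m^2n^{d-1}\log n)$ representatives are marked.

If two unmarked representatives shared a wall, Lemma 3.5 would give
$$r(\mathcal Q')\le\delta^+(\mathcal Q)<l(\mathcal Q)\le\delta^-(\mathcal Q')<r(\mathcal Q').$$
Thus each wall has at most one unmarked representative, and the path length is $O(n^d+m^2n^{d-1}\log n)$.

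*Second count.* The sum $s=l+r\le n+1$ is constant along a track. This time, mark a simple representative if $\delta^+\ge s/4$ or $\delta^-\ge s/4$ on one of its tracks. The finite values of $\delta^+$ on a track sum to less than $s$, and so do those of $\delta^-$. Each track therefore causes at most eight marks, for $O(m^2n^{d-1})$ in all.

Give an unmarked representative a *signature* which records, for each $\mathbf b\in T$, the value of $\lfloor\log_2s\rfloor$ on its $\mathbf b$-track and whether $l<r$ there. There are $O(\log^dn)$ signatures per wall.

Suppose two unmarked representatives share a wall and a signature. On the tracks given by Lemma 3.5, their values of $s$ differ by a factor less than $2$. Hence
$$l(\mathcal Q)\le\delta^-(\mathcal Q')<\frac{s(\mathcal Q')}4<\frac{s(\mathcal Q)}2,\qquad r(\mathcal Q')\le\delta^+(\mathcal Q)<\frac{s(\mathcal Q)}4<\frac{s(\mathcal Q')}2.$$
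So $l<r$ for $\mathcal Q$ and $l>r$ for $\mathcal Q'$, which contradicts the equality of the signatures. The path length is therefore $O(n^d\log^dn+m^2n^{d-1})$. ■

## 4 Optimizing One Error Function

We now prove Theorem 1.4. An unknown error function can favor any efficient set, whereas a given linear one splits into a term for each class.

**Proof:** (Theorem 1.4(i).) Some minimizer is efficient, so Corollary 3.2 gives the upper bound.

For the lower bound, take an instance from Lemma 2.3. Its efficient sets realize $M=\Omega(mn^d)$ distinct pairs $(w_j,\gamma_j)$ of weight and margin, which can be ordered to increase strictly in both coordinates. Let $\chi$ be a continuous, strictly increasing function with $\chi(\gamma_j)=w_j$. Every separator set is matched or dominated by an efficient one, so it satisfies $W\ge\chi(mar)$.

Choose disjoint open intervals $V_j\ni\gamma_j$, each containing no other margin of a separator set. Let $\chi_j$ be continuous and strictly increasing, equal to $\chi$ outside $V_j$, with $\chi_j(\gamma_j)>w_j$. The minimizers of $\mathcal E_j(w,\gamma)=w-\chi_j(\gamma)$ are exactly the sets with weight $w_j$ and margin $\gamma_j$.

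Fix the random bits of an algorithm that makes at most $k$ evaluations, and run it on the function $w-\chi(\gamma)$. For all but at most $k$ indices $j$, it behaves identically on $\mathcal E_j$. Its output is correct for at most one of those indices. Averaging over $j$ and the random bits gives $(k+1)/M\ge2/3$. ■

**Proof:** (Theorem 1.4(ii).) For a unit vector $\mathbf u$ and points $\mathbf a\in\mathcal A$, $\mathbf b\in\mathcal B$, put
$$F_{\mathbf a}(\mathbf u)=W(\{\mathbf x\in\mathcal A:\mathbf u^T\mathbf x<\mathbf u^T\mathbf a\})-\tfrac\lambda2\mathbf u^T\mathbf a,$$
$$F_{\mathbf b}(\mathbf u)=W(\{\mathbf x\in\mathcal B:\mathbf u^T\mathbf x>\mathbf u^T\mathbf b\})+\tfrac\lambda2\mathbf u^T\mathbf b.$$
Every triple with $\mathbf u^T\mathbf a>\mathbf u^T\mathbf b$ defines a separator set of cost at most $F_{\mathbf a}(\mathbf u)+F_{\mathbf b}(\mathbf u)$. By Lemma 3.1, this sum equals the optimal cost for some triple in which $\mathbf u$ is parallel to $\mathbf a-\mathbf b$, or is normal to a segment joining $\mathbf a$ or $\mathbf b$ to another point of its class.

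It is therefore enough to answer $O(n^2)$ queries of the following kind, and of the symmetric kind: given $(\mathbf u,\mathbf b)$, evaluate $F_{\mathbf b}(\mathbf u)$ and minimize $F_{\mathbf a}(\mathbf u)$ subject to $\mathbf u^T\mathbf a>\mathbf u^T\mathbf b$.

Order $\mathcal A$ by projection on $\mathbf u$, breaking ties as they are broken just counterclockwise of $\mathbf u$. Let $\Phi_k(\mathbf u)$ be the weight of the first $k-1$ points, minus $\lambda/2$ times the projection of the $k$-th. As $\mathbf u$ turns once, each pair of points swaps twice. Reversing a block of $j$ tied points changes only $j$ of the functions. So the $\Phi_k$ have $O(n^2)$ pieces in total, and a sweep computes them in $O(n^2\log n)$ time.

Each piece has the form $c-\frac\lambda2\mathbf u^T\mathbf a$. Overlapping pieces come from different points, so they agree in at most two directions. Build a balanced binary tree over the ranks $k$, and store at each node the lower envelope of its functions, obtained by merging the envelopes of its children. By Fact 1.5, each level takes $O(n^2\log n)$ time. Build the symmetric structure for $\mathcal B$.

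In a query, the admissible points $\mathbf a$ occupy a suffix of the ranks, which binary search finds in $O(\log^2n)$ time. This suffix consists of whole blocks of tied points, and the least $\Phi_k$ on a block is the value $F_{\mathbf a}$ of its points. The minimum is thus found by searching $O(\log n)$ envelopes. A binary search in the structure for $\mathcal B$ gives $F_{\mathbf b}(\mathbf u)$. Each query takes $O(\log^2n)$ time. ■

## 5 Discussion

Once the margin enters the objective, a pair of classifiers can have $\Theta(n^3)$ optimal boostings on weighted data, for every reward. No list of $o(n^3)$ candidates can always cover all values of the coefficient. The near-quadratic running time of [2] survives for one given linear combination, but not for listing the whole path or for a black-box error function.

Three questions remain. First, for convex rewards our bounds differ by up to a factor $O(\log n)$ when $\sqrt{n/\log n}<m<\sqrt{n\log^dn}$, and we do not know whether this gap is real. Second, our lower bounds count optima and evaluations. They do not give a cubic time bound for any explicitly specified error function in the plane. Third, [2] also considers flipping the labels of a separator set instead of deleting it. The margin is then a different quantity, and our results do not address that variant.
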